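\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Phase Modulation Is Minimax for Laplace Sensing Noise: An Exact Bandwidth--Efficiency Law for the Gaussian Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inequality is proved for the Fisher information that $d$ sample means retain about a location parameter in Laplace noise. Over a long parameter range, the retained fraction is at most $d/(d+1)$, whatever functions are averaged. The empirical characteristic function attains this value at the zeros of a Meixner--Pollaczek polynomial. These results are applied to the joint design of encoders and estimator for $B$ uses of a complex Gaussian multiple-access channel. The best long-range efficiency is exactly $2B/(2B+1)$, and constant modulus transmissions attain it. This holds among all fixed common encoders at any power, and among all schemes when the per-sensor power vanishes. At bounded power no scheme exceeds $4B/(4B+1)$, a value that is approached as the power grows.
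\end{abstract}

\begin{IEEEkeywords}
Fisher information, empirical characteristic function, minimax efficiency, multiple-access channel, distributed estimation
\end{IEEEkeywords}

\section{Introduction}

We determine how much information about a location parameter must be lost when sensors with Laplace noise share a few uses of a Gaussian multiple-access channel. Tepedelenlio\u{g}lu, Banavar and Spanias \cite{TBS} analyzed the transmission $e^{j\omega x}$ of \cite{TN}. They showed that it is efficient only for Gaussian noise, and that its best efficiency for Laplace noise is $2/3$. Their analysis does not say whether the missing third is due to the channel or to the chosen modulation, or how fast bandwidth recovers it. We show that over a long parameter range the loss is unavoidable in their setting, and that with $B$ channel uses it is exactly $1/(2B+1)$.

Other bounded transmissions were analyzed in \cite{DT}. Full efficiency is available from many values of the empirical characteristic function \cite{FM,Zab}, or from one channel use per letter of a finite alphabet \cite{MT}. Uncoded transmission is exactly optimal in a Gaussian sensor network \cite{Gastpar}. Converses for general encoders were obtained in \cite{LBO} from the mutual information bound of \cite{BO}, but for a scalar parameter, fixed power and many sensors they do not improve on the centralized Cram\'er--Rao bound. Encoders that compute a prescribed function of two sums are characterized in \cite{Raz}, whereas here the sums themselves must be chosen. Our result is not a consequence of the usual invariance argument, because combining the translates of an encoder increases its dimension.

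\section{The Inequality}
\label{sec:ineq}

Let $x_l=\theta+\eta_l$, $l=1,\dots,L$, where $\theta\in[0,\theta_R]$ and the $\eta_l$ are iid with density $p$. We assume throughout that $\log p$ is Lipschitz on $\mathbb R$. Write $P_\theta$ for the law of $x_l$ and $s_\theta(x):=-p'(x-\theta)/p(x-\theta)$ for the score, so that $I(\eta)=E_\theta[s_\theta^2]$. The ratios $dP_\theta/dP_0$ are bounded above and below on the parameter range. Hence all $P_\theta$ have the same space $\mathcal L^2$ of square integrable functions.

For a finite-dimensional $V\subset\mathcal L^2$ containing the constants, let $J_V(\theta)$ be the squared $\mathcal L^2(P_\theta)$ norm of the projection of $s_\theta$ on $V$. Suppose that $1$ and the components of a vector $f$ form a basis of $V$, and set $\mu(\theta):=E_\theta f$ and $\Sigma(\theta):=\cov_\theta f$. Then
\begin{equation}
J_V(\theta)=\mu'(\theta)^T\Sigma^{-1}(\theta)\mu'(\theta),
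\label{eq:J}
\end{equation}
which is continuous in $\theta$. This is the inverse asymptotic variance of the best estimator based on the sample mean of $f$. For $f=(\cos\omega x,\sin\omega x)$ it is the quantity optimized in \cite{TBS}.

Laplace noise will mean $p(x)=\frac12e^{-|x|}$, since other scales follow by a change of units. Then $s_\theta(x)=\sgn(x-\theta)$, $I(\eta)=1$, and the characteristic function is $\varphi(\omega)=1/(1+\omega^2)$.

The following theorem needs no smoothness or symmetry of $V$. Its proof differentiates a log-determinant, a device familiar from stochastic regression \cite{LW}.

\begin{thm}
\label{thm:ineq}
Let the noise be Laplace and $\dim V\le d+1$. For $0<\epsilon\le1$,
\begin{equation}
\int_0^{\theta_R}\frac{d\theta}{1-J_V(\theta)+4\epsilon}\le(d+1)\left[\theta_R+\log\left(1+\frac1\epsilon\right)\right].
\label{eq:main}
\end{equation}
Consequently,
\begin{equation}
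\frac1{\theta_R}\int_0^{\theta_R}J_V(\theta)\,d\theta\le\frac d{d+1}+\delta_d,\qquad
\delta_d:=\frac{1+\log\big(1+4(d+1)\theta_R\big)}{(d+1)\theta_R}.
\label{eq:avg}
\end{equation}
\end{thm}

\begin{IEEEproof}
Enlarging $V$ if necessary, let $\dim V=n:=d+1$. Let $F(x)\in\mathbb R^n$ list a basis whose first element is $1$. For $\theta\in[0,\theta_R]$ define the positive definite matrices
\begin{align*}
A_-(\theta)&:=\int_{-\infty}^\theta e^{x-\theta}FF^Tdx+\epsilon e^{-\theta}\int_0^\infty e^{-x}FF^Tdx,\\
A_+(\theta)&:=\int_\theta^\infty e^{\theta-x}FF^Tdx+\epsilon e^{\theta-\theta_R}\int_{-\infty}^{\theta_R}e^{x-\theta_R}FF^Tdx.
\end{align*}
In each of them, the weight in the second term is at most $\epsilon e^{-|x-\theta|}$. Put $k_\pm(\theta):=F(\theta)^TA_\pm^{-1}(\theta)F(\theta)$.

The matrices are absolutely continuous, with $A_-'=FF^T-A_-$ and $A_+'=A_+-FF^T$ almost everywhere. Thus $(\log\det A_-)'=k_--n$ and $(\log\det A_+)'=n-k_+$, so
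\[
\int_0^{\theta_R}(k_-+k_+)\,d\theta=2n\theta_R+\log\frac{\det A_-(\theta_R)}{\det A_+(\theta_R)}+\log\frac{\det A_+(0)}{\det A_-(0)}.
\]
The total weight in $A_-(\theta_R)$ is at most $(1+\epsilon)e^{-|x-\theta_R|}$, and the total weight in $A_+(\theta_R)$ is at least $\epsilon e^{-|x-\theta_R|}$. Hence $A_-(\theta_R)\preceq(1+1/\epsilon)A_+(\theta_R)$. By symmetry $A_+(0)\preceq(1+1/\epsilon)A_-(0)$, and therefore
\begin{equation}
\int_0^{\theta_R}(k_-+k_+)\,d\theta\le2n\left[\theta_R+\log(1+1/\epsilon)\right].
\label{eq:budget}
\end{equation}

Now fix $\theta$ and let $g$ be the projection of $s_\theta$ on $V$. Then $E_\theta g=0$ and $E_\theta g^2=J_V\le1$. Write $g+1=c_-^TF$ and $g-1=c_+^TF$. The values of these two functions at $x=\theta$ differ by $2$, so the Cauchy--Schwarz inequality gives
\[
4=\big(c_-^TF(\theta)-c_+^TF(\theta)\big)^2\le(k_-+k_+)\big(c_-^TA_-c_-+c_+^TA_+c_+\big).
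\]
The first terms of $A_-$ and $A_+$ together contribute $2E_\theta(g-s_\theta)^2=2(1-J_V)$ to the last factor. Each second term contributes at most $2\epsilon E_\theta(g\pm1)^2\le4\epsilon$. Hence $(1-J_V+4\epsilon)^{-1}\le(k_-+k_+)/2$, and (\ref{eq:budget}) yields (\ref{eq:main}).

By Jensen's inequality, the average of $1-J_V$ is at least $1/n-\log(1+1/\epsilon)/(n\theta_R)-4\epsilon$. The choice $\epsilon=1/(4n\theta_R)$ gives (\ref{eq:avg}). If this $\epsilon$ exceeds $1$, then (\ref{eq:avg}) is trivial.
\end{IEEEproof}

To describe the case of equality, define polynomials by $\pi_0=1$, $\pi_1(\omega)=\omega$ and
\begin{equation}
\pi_{k+1}(\omega)=\omega\pi_k(\omega)-\frac{k(k+1)}4\pi_{k-1}(\omega).
\label{eq:MP}
\end{equation}
These are the monic Meixner--Pollaczek polynomials with parameters $1$ and $\pi/2$ \cite[Sec.~9.7]{KLS}. Their zeros are real, simple and symmetric about the origin. Let $V_d$ be the $(d+1)$-dimensional space spanned by $1$, by $\cos\omega x$ and $\sin\omega x$ for the positive zeros $\omega$ of $\pi_d$, and also by $x$ if $d$ is odd.

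\begin{thm}
\label{thm:eq}
For Laplace noise, $J_{V_d}(\theta)=d/(d+1)$ for every $\theta$. Every other translation-invariant subspace of $\mathcal L^2$ that has dimension $d+1$ and contains the constants has strictly smaller $J_V$.
\end{thm}

\begin{IEEEproof}
By translation invariance we may take $\theta=0$; write $s=s_0$ and $n=d+1$. Let $T_m$ and $U_m$ be the Chebyshev polynomials, and let $u_1,\dots,u_n$ be the zeros of $T_n$. The equation $(1-u^2)T_n''-uT_n'+n^2T_n=0$ gives Stieltjes' relation \cite[Sec.~6.7]{Szego}
\begin{equation}
\sum_{k\ne i}\frac1{u_i-u_k}=\frac{u_i}{2(1-u_i^2)}.
\label{eq:stieltjes}
\end{equation}
We use the following operator on $\mathbb R^n$, which resembles the matrices studied in \cite{Calogero}:
\[
(Da)_i:=(1-u_i^2)\sum_{k\ne i}\frac{a_k-a_i}{u_k-u_i}.
\]
The vectors $t_m:=(T_m(u_i))_i$, $0\le m<n$, form a basis, and $t_n=0$. Gauss--Chebyshev quadrature gives
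\[
\frac1n\sum_k\frac{T_m(u_k)-T_m(u)}{u_k-u}=U_{m-1}(u),\qquad 1\le m<n.
\]
At $u=u_i$, the term $k=i$ of the sum is $T_m'(u_i)=mU_{m-1}(u_i)$. Since $(1-u^2)U_{m-1}=(T_{m-1}-T_{m+1})/2$, it follows that
\[
Dt_0=0,\qquad Dt_m=\frac{n-m}2(t_{m-1}-t_{m+1}),\quad1\le m<n.
\]
Modulo $t_0$, this is a tridiagonal matrix with zero diagonal. The products of its opposite off-diagonal entries are $-k(k+1)/4$ for $k=d-1,\dots,1$. By (\ref{eq:MP}), the eigenvalues of $D$ are therefore $0$ and the numbers $j\omega$ with $\pi_d(\omega)=0$. Thus
\[
g_a(x):=\frac1n\sum_i(e^{xD}a)_i
\]
belongs to $V_d$ for every $a\in\mathbb R^n$, and $g_{t_0}=1$.

Define $Q_\pm(a,b):=n^{-2}\sum_ia_ib_i/(1\mp u_i)$. We claim that
\begin{equation}
Q_\pm(Da,b)+Q_\pm(a,Db)\mp Q_\pm(a,b)=\mp g_a(0)g_b(0).
\label{eq:lyap}
\end{equation}
Multiply the left side by $n^2$. For $k\ne i$, the coefficient of $a_kb_i$ is
\[
\frac{1\pm u_i}{u_k-u_i}+\frac{1\pm u_k}{u_i-u_k}=\mp1.
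\]
By (\ref{eq:stieltjes}), the coefficient of $a_ib_i$ is $(u_i\mp1)/(1\mp u_i)=\mp1$. This proves (\ref{eq:lyap}).

It follows that $e^{\mp x}Q_\pm(e^{xD}a,e^{xD}b)$ has derivative $\mp e^{\mp x}g_a(x)g_b(x)$. As $e^{xD}$ grows at most polynomially, integration shows that $Q_\pm(a,b)$ is the integral of $g_ag_be^{-|x|}$ over $\pm x>0$. Therefore
\[
E_0[g_ag_b]=\frac1{n^2}\sum_i\frac{a_ib_i}{1-u_i^2},\qquad
E_0[sg_ag_b]=\frac1{n^2}\sum_i\frac{u_ia_ib_i}{1-u_i^2}.
\]
The first identity shows that $a\mapsto g_a$ is one-to-one, and hence onto $V_d$. With $a=b=t_0$ it gives $\sum_i(1-u_i^2)^{-1}=n^2$. The second identity, with $b=t_0$, shows that $g_{t_1}$ is the projection of $s$. Hence
\[
J_{V_d}=\frac1{n^2}\sum_i\frac{u_i^2}{1-u_i^2}=1-\frac1n.
\]

For uniqueness, let $V$ be translation invariant. Then it consists of exponential polynomials and is closed under differentiation \cite{AK}. Choose an orthonormal basis $h_i$ with $E_0[sh_ih_k]=\lambda_i\delta_{ik}$. No $h_i$ vanishes on a half-line, so $|\lambda_i|<1$. Write $v_i=h_i(0)$, $h_i'=\sum_kC_{ik}h_k$ and $1=\sum_ie_ih_i$, choosing signs so that $v_i\ge0$.

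Integration by parts gives $E_0[h']=E_0[sh]$ and $E_0[sh']=E_0[h]-h(0)$. Applying these to $h=h_ih_k$, we obtain
\begin{equation}
C_{ii}=\lambda_i/2,\qquad v_i^2=1-\lambda_i^2,\qquad(\lambda_i-\lambda_k)C_{ik}=v_iv_k\quad(i\ne k).
\label{eq:C}
\end{equation}
In particular the $\lambda_i$ are distinct. Since $\sum e_i^2=\sum e_iv_i=1$,
\[
1-J_V=1-\sum_i\lambda_i^2e_i^2=\sum_i(e_iv_i)^2\ge\frac1n,
\]
with equality only if every $e_iv_i=1/n$. In that case the identity $\sum_ie_iC_{ik}=0$ says that the $\lambda_i$ satisfy (\ref{eq:stieltjes}). The monic polynomial with these zeros then solves the differential equation of $T_n$, so $\{\lambda_i\}=\{u_i\}$. Now (\ref{eq:C}) determines $C$ up to the order of the basis. The characteristic polynomial of $C$ determines $V$, and so $V=V_d$.
\end{IEEEproof}

\section{Application to Distributed Estimation}

The $L$ sensors share $B$ uses of a complex channel, and the fusion center observes
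\begin{equation}
y_L=\sum_{l=1}^Lf_l(x_l)+\nu,\qquad\nu\sim\mathcal{CN}(0,\sigma_\nu^2I_B).
\label{eq:channel}
\end{equation}
Each coordinate of $f_l:\mathbb R\to\mathbb C^B$ has modulus at most $\sqrt\rho$. The quantities $B$, $\theta_R$ and $\sigma_\nu^2>0$ are fixed, while $\rho$ may depend on $L$.

A \emph{scheme} consists of measurable encoders and an estimator $\hat\theta_L(y_L)$ for every $L$. The encoders may depend on $l$, on $L$, and on a random seed that is independent of the data and known at the fusion center. A \emph{fixed common encoder} has $f_l=\sqrt\rho f$, with one deterministic $f$ for all $l$ and $L$, as in \cite{TBS}. The efficiency of a scheme is
\[
\mathcal E:=\Big[I(\eta)\limsup_{L\to\infty}\ \sup_{0\le\theta\le\theta_R}L\,E_\theta(\hat\theta_L-\theta)^2\Big]^{-1}.
\]

\begin{thm}
\label{thm:main}
Let the sensing noise be Laplace.
\begin{enumerate}
\item[(a)] If $L\rho\to\infty$, a constant modulus scheme has $\mathcal E\ge2B/(2B+1)$. Fixed common encoders of constant modulus come arbitrarily close to this value.
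\item[(b)] We have
\[
\mathcal E\le\frac{2B}{2B+1}+\delta_{2B}
\]
for every fixed common encoder and every estimator when $\rho$ is fixed, and for every scheme when $\rho\to0$.
\item[(c)] If $\rho$ is bounded, every scheme has $\mathcal E\le4B/(4B+1)+\delta_{4B}$. For each $\epsilon>0$ and every sufficiently large fixed $\rho$, some scheme has $\mathcal E\ge4B/(4B+1)-\epsilon$.
\end{enumerate}
\end{thm}

Since $\delta_d\to0$ as $\theta_R\to\infty$, the upper and lower bounds meet over a long range. Some dependence on the range is necessary: as $\theta_R\to0$, the encoder $\sgn x$ has efficiency tending to one. The three parts are proved in the following subsections.

\subsection{The Estimator}
\label{ssec:est}

Let $f$ be bounded and real vector-valued, with $\Sigma$ nonsingular, $\mu$ one-to-one, and $\mu'\ne0$ on $[0,\theta_R]$. Suppose that the fusion center has $z=\bar f+e$, where $\bar f:=L^{-1}\sum_lf(x_l)$ and $e$ is an error term. Let $\tilde\theta$ minimize $|z-\mu(\theta)|$ over $[0,\theta_R]$, and form the usual one-step estimator
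\[
\hat\theta_L:=\tilde\theta+\kappa(\tilde\theta)^T\big(z-\mu(\tilde\theta)\big),\qquad\kappa:=\Sigma^{-1}\mu'/J_V.
\]
For Laplace noise $\mu''=\mu-f$ almost everywhere, so $\mu'$ and $\kappa$ are Lipschitz. The inverse of $\mu$ is also Lipschitz. With $w:=z-\mu(\theta)$, this gives $|\tilde\theta-\theta|\le K|w|$ for a constant $K$. Since $\kappa^T\mu'=1$,
\[
\hat\theta_L-\theta=\kappa(\theta)^Tw+O\big(\min(|w|,|w|^2)\big).
\]
The minimum is at most $|\bar f-\mu(\theta)|^2+2|e|$, and $E_\theta|\bar f-\mu(\theta)|^4=O(L^{-2})$. Hence, uniformly in $\theta$,
\begin{equation}
\sqrt{L\,E_\theta(\hat\theta_L-\theta)^2}\le J_V(\theta)^{-1/2}+K\sqrt{L\,E_\theta|e|^2}+O(L^{-1/2}).
\label{eq:ach}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
Let $\omega_1,\dots,\omega_B$ be the positive zeros of $\pi_{2B}$. Pure tones need not identify $\theta$ over a long range, so we add a slight chirp to the first:
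\begin{equation}
f(x):=\big(e^{j(\omega_1x+\alpha x^2/2)},e^{j\omega_2x},\dots,e^{j\omega_Bx}\big).
\label{eq:chirp}
\end{equation}
The mean of the first coordinate has modulus $|G(\omega_1+\alpha\theta,\alpha)|$, where $G(\omega,\alpha):=E[e^{j(\omega\eta+\alpha\eta^2/2)}]$. The function $G$ is smooth, with $G(\omega,0)=\varphi(\omega)>0$ and $\varphi'(\omega_1)<0$. For small $\alpha>0$, this modulus therefore has a strictly negative derivative on $[0,\theta_R]$. Thus $\mu$ is one-to-one and $\mu'\ne0$.

As $\alpha\to0$, both $\mu'$ and $\Sigma$ converge uniformly to their values for pure tones. By Theorem \ref{thm:eq}, $J_V\to2B/(2B+1)$ uniformly. Each sensor sends $\sqrt\rho f(x_l)$, and we take $z=y_L/(L\sqrt\rho)$. Then $L\,E|e|^2=B\sigma_\nu^2/(L\rho)\to0$, so (\ref{eq:ach}) proves the claim for fixed encoders. Letting $\alpha$ tend to zero slowly enough with $L$ attains the limit.
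\end{IEEEproof}

\subsection{Asymptotic Efficiency of Arbitrary Schemes}

The output $y_L$ is not just a Gaussian observation of $2B$ means, because its fine digits can carry further information. We now bound the number of sample means that it can represent. This subsection applies to any noise with Lipschitz $\log p$.

Assume that $\rho$ is bounded. Set $m:=2B$ in the two cases of Theorem \ref{thm:main}(b), and $m:=4B$ otherwise. For deterministic encoders and a bounded function $\psi$ of the output, define
\[
\Psi(x):=L^{-1/2}\sum_l\big(E_\theta[\psi(y_L)\mid x_l=x]-E_\theta\psi(y_L)\big).
\]
The centered conditional expectations given different $x_l$ are orthogonal. Together with the Cauchy--Schwarz inequality and differentiation under the integral, this gives
\begin{equation}
E_\theta\Psi^2\le\var_\theta\psi,\qquad\frac d{d\theta}E_\theta\psi=\sqrt L\,E_\theta[\Psi s_\theta].
\label{eq:hoeff}
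\end{equation}
The next lemma shows that among any $m+1$ perturbations of the sensing distribution, some combination is invisible at the output. Its Fourier estimates follow the level-set method of Hal\'asz \cite{Halasz}.

\begin{lem}
\label{lem:inv}
Let $u_0,\dots,u_m$ be bounded functions with $E_0u_i=0$. There are unit vectors $c_L\in\mathbb R^{m+1}$ such that $u:=\sum_ic_{L,i}u_i$ satisfies $E_0[\Psi u]\to0$, uniformly over $\theta\in[0,\theta_R]$ and $|\psi|\le1$.
\end{lem}

\begin{IEEEproof}
Identify $\mathbb C^B$ with $\mathbb R^d$, $d=2B$. Rescale so that $\nu\sim\mathcal N(0,I)$, and fix $\gamma$ with $|f_l|\le\gamma$ for all $l$ and $L$. The positive constants $K$ and $c$ below do not depend on $L$, $\theta$, $\psi$ or $c_L$.

Let $x,x'$ be independent with law $P_0$, and put $\Delta_l:=f_l(x)-f_l(x')$. For $t\in\mathbb R^d$, let $r_l(t)\in(-\pi,\pi]$ be the residue of $t^T\Delta_l$ modulo $2\pi$. Define
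\[
q(t):=\sum_lE_0[r_l(t)^2],\qquad\beta_u(t):=L^{-1/2}\sum_lE_0[u(x)r_l(t)],
\]
so that $|\beta_u|\le K\sqrt q$. We first show that it suffices to choose $c_L$ with
\begin{equation}
\sup\{|\beta_u(t)|:|t|\le T,\ q(t)\le Q\}\to0\quad\text{for all fixed }T,Q.
\label{eq:crit}
\end{equation}

\emph{Step 1: Smoothing.} Put $N:=L^{-1/2}\sum_l(u\,dP_0/dP_\theta)(x_l)$. Then $E_0[\Psi u]=E_\theta[N\psi(y_L)]$ and $E_\theta N^2\le K$. Let $\zeta$ be an independent vector with finite second moment, whose characteristic function vanishes outside the unit ball. Averaging over $\nu$ makes $\psi$ a $1$-Lipschitz function. Hence, for $T\ge1$, replacing $y_L$ by $y_L+\zeta/T$ changes $E_\theta[N\psi]$ by at most $K/T$.

Let $S:=I+\sum_l\cov_0f_l$, so that $\cov_\theta(y_L+\zeta/T)\preceq KS$. Consider the signed density of the measure $E_\theta[N;\,y_L+\zeta/T\in\cdot\,]$. Its Fourier transform vanishes for $|t|>T$ and is bounded in modulus by $|H(t)|$, where
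\[
H(t):=E_\theta\big[Ne^{jt^T\sum_lf_l(x_l)}\big].
\]
Split its $\mathcal L^1$ norm at the ellipsoid of radius $M$ in the $S^{-1}$ norm, centered at the mean of $y_L+\zeta/T$. Use Cauchy--Schwarz and Chebyshev's inequality outside, and Cauchy--Schwarz and Plancherel's theorem inside. This gives
\begin{equation}
|E_0[\Psi u]|\le\frac KT+\frac KM+KM^{d/2}\left[\sqrt{\det S}\int_{|t|\le T}|H(t)|^2dt\right]^{1/2}.
\label{eq:L1}
\end{equation}

\emph{Step 2: The Fourier integral.} Let $\phi_l$, $\phi_l^0$ and $\phi_l^u$ be the integrals of $e^{jt^Tf_l}$ against $dP_\theta$, $dP_0$ and $u\,dP_0$, respectively. Then
\[
H=L^{-1/2}\sum_l\phi_l^u\prod_{i\ne l}\phi_i.
\]
Since $P_\theta\ge cP_0$, we have $|\phi_i|^2\le1-cE_0r_i^2$. As $|r_l|\le\pi$, each product above is at most $Ke^{-cq}$ in modulus. Next write
\[
\phi_l^u=\phi_l\,E_0[u(x)e^{jr_l}]+\phi_l^u\big(1-\phi_l\overline{\phi_l^0}\big).
\]
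Both factors of the last term are $O((E_0r_l^2)^{1/2})$, and $E_0u=0$. Hence $\phi_l^u=j\phi_lE_0[u(x)r_l]+O(E_0r_l^2)$, and
\begin{equation}
|H|\le Ke^{-cq}\big(|\beta_u|+q/\sqrt L\big).
\label{eq:H}
\end{equation}

Cover the ball $|t|\le T$ by cells of diameter at most $1/\gamma$; their number does not depend on $L$. The function $\sqrt q$ is even and subadditive. If $t,t'$ lie in one cell, then $|(t-t')^T\Delta_l|<\pi$, so
\[
q(t-t')=2(t-t')^T(S-I)(t-t').
\]
Thus any two points of $\{|t|\le T,\ q\le Q\}$ in one cell satisfy $(t-t')^TS(t-t')\le2Q+4T^2$. This set therefore has volume at most $K_T(1+Q)^{d/2}/\sqrt{\det S}$, where $K_T$ also depends on $T$. Consequently $\sqrt{\det S}\int_{|t|\le T}e^{-cq}dt$ is bounded in $L$.

Under (\ref{eq:crit}), $e^{-cq}(\beta_u^2+q^2/L)\to0$ uniformly on $|t|\le T$. By (\ref{eq:H}), the bracket in (\ref{eq:L1}) tends to zero. Letting $T,M\to\infty$ shows that (\ref{eq:crit}) is sufficient.

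\emph{Step 3: The cases with $m=d$.} Choose $c_L$ to satisfy the $d$ linear equations $\sum_lE_0[uf_l]=0$. If $\rho\to0$, then $r_l(t)=t^T\Delta_l$ on $|t|\le T$ for large $L$. Hence $\beta_u=0$ there.

For a fixed common encoder at fixed power, $q/L$ is a fixed continuous function. By compactness, for large $L$ every $t$ in (\ref{eq:crit}) is within $1/\gamma$ of a zero $t_0$ of this function. Then $r_l(t)=(t-t_0)^T\Delta_l$ almost surely, and again $\beta_u(t)=0$.

\emph{Step 4: The case $m=2d$.} Put $n:=2d+1$ and take any $t_0,\dots,t_m$ in the set in (\ref{eq:crit}). Draw $n$ independent triples $(l,x,x')$, with $l$ uniform on the sensors. Let row $i$ of a matrix $X$ be $(r_l(t_k))_k$, evaluated at the $i$th triple. By multilinearity,
\[
\big|\det[\beta_{u_i}(t_k)]\big|\le KL^{n/2}E|\det X|.
\]
We have $X=X_1-2\pi X_2$, where $X_1$ has entries $t_k^T\Delta_l$ and rank at most $d$. The integer matrix $X_2$ takes values in a finite set depending only on $d$, $\gamma$ and $T$. Hence there is $c_T>0$ such that, if all rows of $X$ have norm less than $c_T$, then $X_2$ also has rank at most $d$. In that event $X$ has rank at most $2d$, and $\det X=0$.

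The rows $X^{(i)}$ are independent, with $E|X^{(i)}|^2\le nQ/L$. Thus $E|X^{(i)}|=O(L^{-1/2})$ and $E[|X^{(i)}|;|X^{(i)}|\ge c_T]=O(L^{-1})$. Hadamard's inequality now gives $E|\det X|=O(L^{-(n+1)/2})$.

The vectors $(\beta_{u_i}(t))_i$, for $t$ as in (\ref{eq:crit}), therefore form a bounded subset of $\mathbb R^n$ whose $n\times n$ determinants tend to zero uniformly. Such a set lies within $o(1)$ of a hyperplane through the origin. Take $c_L$ to be its unit normal. Letting $T$ and $Q$ grow slowly with $L$ gives (\ref{eq:crit}).
\end{IEEEproof}

\begin{thm}
\label{thm:red}
For every scheme with bounded $\rho$, there is a space $V\subset\mathcal L^2$ containing the constants, with $\dim V\le m+1$, such that
\[
\liminf_{L\to\infty}\frac L{\theta_R}\int_0^{\theta_R}E_\theta(\hat\theta_L-\theta)^2d\theta\ge\left[\frac1{\theta_R}\int_0^{\theta_R}J_V(\theta)\,d\theta\right]^{-1}.
\]
\end{thm}

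\begin{IEEEproof}
Denote the average risk on the left by $\mathcal R_L$. For each $L$, fix a value of the seed that does not increase it. Pass to a subsequence along which $\mathcal R_L$ tends to its lower limit, which we may assume finite.

By (\ref{eq:hoeff}), the functions $\Psi$ with $|\psi|\le1$ are bounded in $\mathcal L^2(P_0)$. Suppose that along some further subsequence, $k$ sequences of pairs $(\theta,\psi)$ give weak limits $w_0,\dots,w_{k-1}$ that are linearly independent modulo constants. Then $k\le m$. Otherwise, choose bounded $u_0,\dots,u_m$ with $E_0u_i=0$ and $E_0[w_iu_{i'}]=\delta_{ii'}$. Lemma \ref{lem:inv} would force every coordinate of the unit vectors $c_L$ to tend to zero.

Take $k$ maximal, restrict to the corresponding subsequence, and let $V$ be spanned by $1$ and the $w_i$. Every weak limit of functions $\Psi$ along a further subsequence then belongs to $V$. We claim that
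\begin{equation}
E_\theta[\Psi s_\theta]\le\sqrt{J_V(\theta)\var_\theta\psi}+o(1)
\label{eq:CR}
\end{equation}
uniformly in $\theta$ and $|\psi|\le1$. If not, choose a violating subsequence with $\theta_L\to\theta$ and $\Psi\to w\in V$ weakly. The function $s_\theta\,dP_\theta/dP_0$ is continuous in $\theta$ as an element of $\mathcal L^2(P_0)$. The left side of (\ref{eq:CR}) therefore tends to
\[
E_\theta[ws_\theta]\le\sqrt{J_V(\theta)E_\theta w^2}.
\]
Moreover, $E_\theta w^2\le\liminf\var_{\theta_L}\psi$ by weak lower semicontinuity and (\ref{eq:hoeff}). Since $J_V$ is continuous, this is a contradiction.

We finish with a truncated van Trees argument \cite{GL}. Fix $M$, and let $\psi_\theta$ be $\sqrt L(\hat\theta_L-\theta)$ clipped to $[-M,M]$. The function $E_\theta\psi_\theta$ is absolutely continuous and bounded by $M$. By (\ref{eq:hoeff}), its derivative is almost everywhere
\[
\sqrt L\,\Big(E_\theta[\Psi s_\theta]-P_\theta\big(\sqrt L|\hat\theta_L-\theta|<M\big)\Big),
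\]
where $\Psi$ is formed from $\psi_\theta$. Integrate over $[0,\theta_R]$ and apply (\ref{eq:CR}) to $\psi_\theta/M$. The Markov and Cauchy--Schwarz inequalities give
\[
1-\frac{\mathcal R_L}{M^2}\le\left[\frac{\mathcal R_L}{\theta_R}\int_0^{\theta_R}J_V\,d\theta\right]^{1/2}+o(1).
\]
Let $L\to\infty$ and then $M\to\infty$.
\end{IEEEproof}

Theorems \ref{thm:ineq} and \ref{thm:red} prove part (b) and the upper bound in part (c) of Theorem \ref{thm:main}. They do so even for the average risk. Theorem \ref{thm:red} also extends the inefficiency found in \cite{TBS} to every scheme, for a class that includes Cauchy, Student and logistic noise.

\begin{cor}
If $\log p$ is Lipschitz, then every scheme with fixed $B$ and bounded $\rho$ has $\mathcal E<1$, on any parameter range.
\end{cor}

\begin{IEEEproof}
Otherwise Theorem \ref{thm:red} and continuity give $J_V\equiv I(\eta)$, so $s_\theta\in V$ for all $\theta\in[0,\theta_R]$. Convolve $s_0$ with a smooth function supported in $(0,\theta_R)$. The result and all its derivatives lie in $V$, so it solves a linear differential equation with constant coefficients. Being bounded, it is a finite sum of sinusoids and a constant. These convolutions span a finite-dimensional space whose closure contains $s_{\theta_R/2}$, so $s_0$ is such a sum as well. Then $\log p$ is a linear function plus a bounded one, and $p$ is not integrable.
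\end{IEEEproof}

\subsection{Attaining the Bound at High Power}

It remains to prove the lower bound in part (c). The construction combines lattice computation \cite{NG} with modulo-lattice analog modulation \cite{KZ}. It does not have constant modulus.

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:main}(c)]
Take (\ref{eq:chirp}) with the $2B$ positive zeros of $\pi_{4B}$ and a small $\alpha$. Split it into two vectors $(a,b)$ in $\mathbb C^B$, with the chirp in $a$. Round the real and imaginary parts of $a$ to multiples of $1/N$. The score is bounded, so rounding changes $\mu$, $\mu'$ and $\Sigma$ by $O(1/N)$. For a large fixed $N$, the mean of the rounded $a$ is still one-to-one with nonzero derivative. The pair $(a,b)$ then has $J_V\ge4B/(4B+1)-\epsilon/2$ throughout the range.

For $\rho\ge1$, each sensor sends $\frac12\sqrt\rho\,a(x_l)+\rho^{1/4}b(x_l)/\sqrt L$, which meets the power constraint for large $L$. Then
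\[
y_L=\tfrac12\sqrt\rho\,L\bar a+\rho^{1/4}\sqrt L\,\bar b+\nu,
\]
and the first term lies in the square lattice of spacing $\sqrt\rho/(2N)$. The estimate $\hat a:=2y_L/(L\sqrt\rho)$ satisfies $L\,E|\hat a-\bar a|^2=O(\rho^{-1/2})$.

Let $\tilde\theta$ be the minimum distance estimate from $\hat a$, and let $\tilde b$ be the mean of $b$ at $\tilde\theta$. As in Section \ref{ssec:est}, $E|\bar b-\tilde b|^4=O(L^{-2})$, uniformly in $\theta$ and $\rho\ge1$. Hence
\[
W:=\rho^{1/4}\sqrt L(\bar b-\tilde b)+\nu
\]
has $E|W|^4=O(\rho)$.

The fusion center reduces $y_L-\rho^{1/4}\sqrt L\,\tilde b$ modulo the lattice, obtaining the residue $\hat W$ of least norm. We always have $|\hat W|\le|W|$, and $\hat W=W$ when $|W|<\sqrt\rho/(4N)$. Thus $E|\hat W-W|^2\le64N^2E|W|^4/\rho=O(1)$. The estimate $\hat b:=\tilde b+\hat W/(\rho^{1/4}\sqrt L)$ therefore satisfies $L\,E|\hat b-\bar b|^2=O(\rho^{-1/2})$. Applying (\ref{eq:ach}) to $z=(\hat a,\hat b)$ completes the proof.
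\end{IEEEproof}

\section{Numerical Results}

Table \ref{tab:freq} lists the optimal frequencies for the first three bandwidths. For Laplace noise of scale $\lambda$, they are divided by $\lambda$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$B$ & $\pi_{2B}(\omega)$ & Frequencies & Efficiency\\
\hline
1 & $\omega^2-1/2$ & $0.707$ & $2/3$\\
2 & $\omega^4-5\omega^2+3/2$ & $0.566,\ 2.163$ & $4/5$\\
3 & $\omega^6-35\omega^4/2+49\omega^2-45/4$ & $0.502,\ 1.781,\ 3.752$ & $6/7$\\
\hline
\end{tabular}
\caption{Minimax phase modulation for Laplace sensing noise.}
\label{tab:freq}
\end{table}

The second row can be checked directly from the characteristic function. At $\theta=0$ only the sines contribute to (\ref{eq:J}). Their mean derivatives $\omega_i\varphi(\omega_i)$ are $0.4287$ and $0.3809$. Their covariances $[\varphi(\omega_i-\omega_k)-\varphi(\omega_i+\omega_k)]/2$ are $0.2809$ and $0.4746$ on the diagonal, and $0.0816$ off it. Substitution gives $J_V\approx0.800$.

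For $B=1$, the gap $\delta_2$ between parts (a) and (b) of Theorem \ref{thm:main} is about $0.027$ at $\theta_R=100$ and $0.0035$ at $\theta_R=1000$. The chirp matters on such ranges. The identifiability restriction $\omega\le2\pi/\theta_R$ in \cite{TBS} limits a pure tone to efficiency $0.504$ at $\theta_R=100$, whereas (\ref{eq:chirp}) approaches $2/3$ on every range. In the settings of part (b), a long-range efficiency of $95\%$ requires exactly $10$ channel uses, and $99\%$ requires exactly $50$.

\section{Conclusions}

Over a long range, $d$ sample means retain at most the fraction $d/(d+1)$ of the Fisher information in Laplace noise, and Meixner--Pollaczek frequencies attain this fraction. The efficiency $2/3$ found in \cite{TBS} is thus the first case of the law $2B/(2B+1)$. In the settings of Theorem \ref{thm:main}(b), the constant modulus restriction costs nothing. Allowing the encoders to vary with the network size and the sensor is worth at most a doubling of the bandwidth at bounded power.

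Two questions are not settled here. For general schemes at a given fixed power, the optimal long-range efficiency is only shown to lie between $2B/(2B+1)$ and $4B/(4B+1)$. It also remains open whether phase modulation is minimax for Cauchy noise.

\end{document}
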